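# Tight Bounds for Differentially-Private Distributed MPC over Long Horizons: The Exponent 2/(r+4)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed model predictive control (DMPC) lets $M$ linear subsystems share $p$ global constraints over a horizon $N$, and $\epsilon$-differential privacy can protect their messages from an eavesdropper. However, general accuracy guarantees for private optimization with coupled constraints deteriorate like $\sqrt{Np}$. We show that this loss saturates when each subsystem's private data are $r$ numbers entering its initial state and coupling matrices affinely. We consider disturbance-free subsystems that share no secret keys, contribute $O(1/M)$ each to the constraints, and have initial states that are locally feasible with a fixed margin. Let $\beta\le10^{-3}$ be the failure probability, $\epsilon\le1$, and $\Lambda=\ln(1/\beta)/(M\epsilon^2)\le 1$. For large $M$, $p\ge2$, and $\Lambda^{-r/(r+4)}\le Np\le1/\beta$, the best worst-case product of constraint tightening and normalized suboptimality is of order $\Lambda^{2/(r+4)}$. An explicit algorithm attains this rate with a single privacy budget for the whole closed loop. The matching lower bound holds for controllers with unlimited interaction, already for two global constraints and a state dimension independent of $N$.

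## I. Introduction

DMPC with global constraints is commonly solved by dual decomposition, in which the subsystems negotiate a price for every constraint at every predicted step [2]. These messages reveal states and coupling coefficients. Zhang, Wang, Song, and Li [1] therefore perturb the dual variables, and report both exact convergence and differential privacy (DP) with a finite budget. Their privacy analysis assumes that the difference between adjacent problems vanishes along the iterations. This leaves open how accurate a private DMPC can be when the difference to be hidden persists, as a different initial state or coupling matrix does.

Related results fall into two groups. With a trusted coordinator, private optimization under coupled or private constraints is studied in [4]–[6], and Huang and Zhu [5] show that a loss proportional to $\sqrt d$ is necessary for $d$ constraints and unrestricted private data. Without a coordinator, the closest results are the one-pass algorithm of [5] and the locally private allocation method of [7]. Both perturb every coordinate of each agent's consumption. In our normalization, they need a margin of at least order $\sqrt{d/M}/\epsilon$. In DMPC $d=Np$, so these guarantees become vacuous once $Np$ exceeds $M\epsilon^2$. Yet a subsystem's predicted trajectory typically depends on only a few private numbers.

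This paper determines how much that structure helps. With $r$ private numbers per subsystem, the governing quantity is

$$
\Gamma(\beta):=\min\Big\{1,\ \sqrt{Np\,\Lambda},\ \Lambda^{2/(r+4)}\Big\},\qquad \Lambda:=\frac{\ln(1/\beta)}{M\epsilon^2}.\tag{1}
$$

Let $\sigma$ be the constraint tightening and $g$ the normalized suboptimality. Under the assumptions of Section II, $\sigma g\ge C\,\Gamma(\beta/(Np))$ is always achievable (Theorem 1). Conversely, $\sigma g\le c\,\Gamma(\beta)$ is unachievable on some network, provided that $p\ge2$, $\beta\le10^{-3}$, and $\sqrt M\,\Gamma(\beta)$ exceeds a constant (Theorem 2).

The middle term of (1) is the familiar rate, and our contribution is the last term. It departs from earlier work in three ways. First, in contrast to [5], [7], the horizon enters the resulting guarantee only through a logarithm. Second, the lower bounds of [9]–[12] concern inference from the messages, whereas a control input may also use the subsystem's unperturbed data. Our lower bound allows this. Third, even one private number per subsystem gives the exponent $2/5$, rather than the exponent $1/2$ of private averaging.

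Several ingredients are borrowed. The one-pass dual update comes from [8], [5], and the sign mechanism is a Gaussian variant of that in [9]. Lemma 1 adapts the polytope approximations of Dudley [14] and Bronshtein and Ivanov [15]. Interpolating stored plans is familiar from explicit MPC [16]. The lower bound uses a hidden biased coordinate [13], the product structure of interactive protocols [10], [11], and contraction over orthogonal perturbations [12].

Section II states the model. Section III develops the algorithm, Section IV proves the lower bound, and Section V concludes.

**Notations:** $\mathbb Z_a^b=\{a,\dots,b\}$, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. Vector inequalities are entrywise, $\mathrm{KL}$ is relative entropy, and $d:=Np$. Auxiliary symbols in Sections III and IV are local to each section.

## II. Problem Formulation and Preliminaries

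### A. Problem Description

We use the plant model of [1], with a factor $1/M$ taken out of the coupling matrices. For $i\in\mathbb Z_1^M$,

$$
x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i(t)\in\mathcal X_i,\quad u_i(t)\in\mathcal U_i,\tag{2}
$$

$$
\frac1M\sum_{i=1}^M\Psi_i(\psi_i)\begin{bmatrix}x_i(t)\\u_i(t)\end{bmatrix}\le\mathbf 1_p.\tag{3}
$$

We call the $i$th summand the *load* of subsystem $i$. Its private parameter is

$$\theta_i=(\xi_i,\psi_i)\in[-1,1]^{r_1}\times[-1,1]^{r_2},\qquad r:=r_1+r_2\ge1.$$

The initial state is $x_i(0)=x_i^0+E_i\xi_i$, and $\Psi_i(\cdot)$ is affine. All other data are public, and either $r_1$ or $r_2$ may be zero. The stage cost is $x^\top Q_ix+u^\top R_iu$ with $Q_i,R_i>0$. The Riccati solution and the LQR gain are $P_i$ and $K_i$.

**Assumption 1.** Each $(A_i,B_i)$ is controllable, and $\mathcal X_i,\mathcal U_i$ are polytopes with the origin in their interiors. The terminal set $\mathcal X_i^f\subseteq\mathcal X_i$ is compact, convex, and invariant under $A_i+B_iK_i$, with $K_i\mathcal X_i^f\subseteq\mathcal U_i$. Constraint (3) holds for all parameters whenever $x_i\in\mathcal X_i^f$ and $u_i=K_ix_i$ for all $i$.

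A *plan* $z$ of subsystem $i$ consists of a point $\xi(z)\in[-2,2]^{r_1}$ and $N$ inputs that steer $x_i^0+E_i\xi(z)$ into $\mathcal X_i^f$ subject to (2). The plans form a compact convex set $\mathcal Z_i$. Let $J_i(z)$ be the $N$-step cost with terminal weight $P_i$, and let $F_i(z,\psi)\in\mathbb R^d$ stack the $N$ loads. Then $J_i$ is convex, and $F_i$ is affine in each argument.

**Assumption 2.** Every $\xi\in[-2,2]^{r_1}$ equals $\xi(z)$ for some $z\in\mathcal Z_i$. There are public constants $\kappa\ge1$ and $\bar J>0$ such that $J_i\le\bar J$ on $\mathcal Z_i$, and all load entries lie in $[-\kappa,\kappa]$ on $\mathcal X_i\times\mathcal U_i$ for every $\psi_i$.

The DMPC problem with tightening $s\ge0$ is

$$
\mathcal P_s(\theta):\quad\min\sum_iJ_i(z_i)\quad\text{s.t.}\quad z_i\in\mathcal Z_i,\quad\xi(z_i)=\xi_i,\quad\frac1M\sum_iF_i(z_i,\psi_i)\le(1-s)\mathbf 1.
$$

The optimal value of $\mathcal P_0(\theta)$ is denoted by $J^*(\theta)$.

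### B. Distributed Controllers

Each subsystem has an independent private random seed. A *controller* generates a finite or infinite sequence $Z$ of real vector messages, the first of which may be public randomness. The earlier messages determine the next sender. Its message is a measurable function of them, of its parameter, and of its seed. The inputs of subsystem $i$ are measurable functions of $\theta_i$, its seed, and $Z$.

This model covers local state feedback, any communication graph, and any number of iterations per time step.

**Definition 1.** Let $\sigma,\beta\in(0,\frac12]$ and $g\in(0,1]$. A controller is *$(\sigma,g,\beta)$-accurate* if the following holds whenever $\mathcal P_\sigma(\theta)$ is feasible. With probability at least $1-\beta$, (2) and (3) hold for all $t\ge0$, and the total infinite-horizon cost is at most $J^*(\theta)+gM\bar J$.

### C. On Differential Privacy

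As in [1], [3], the eavesdropper observes all of $Z$. Throughout, $0<\epsilon\le1$.

**Definition 2.** A controller is *$(\epsilon,\delta)$-DP* if
$$\mathbb P_\theta(Z\in\mathcal O)\le e^\epsilon\,\mathbb P_{\theta'}(Z\in\mathcal O)+\delta$$
for all measurable $\mathcal O$ and all $\theta,\theta'$ that differ in one subsystem. It is *$\epsilon$-DP* if $\delta=0$.

**Remark 1.** For $r_1=0$, this adjacency corresponds to the first two conditions of [1, Definition 1]. The third condition there asks two different constraint functions to agree on an open ball. We omit it, because these functions are affine in the input sequence and would then coincide. Theorem 2 therefore does not contradict [1]. It shows that exact optimality cannot be kept once that condition is removed.

## III. Differentially-Private Menu-Based Dual Algorithm

### A. Algorithm Description

For any public price, a short public list of plans, called a *menu*, contains a nearly optimal mixture for every private parameter. A subsystem can therefore privatize its mixing weights instead of its $Np$ loads.

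Put $\gamma:=\sigma g$ and

$$G_i(z,\psi):=\big(0,\ F_i(z,\psi)-(1-\tfrac\gamma2)\mathbf 1\big)\in[-2\kappa,2\kappa]^{d+1}.$$

For a probability vector $\lambda\in\mathbb R^{d+1}$, the normalized Lagrangian of subsystem $i$ is

$$
L(z,\psi):=\frac1{3\kappa}\Big(\frac{\sigma}{4\bar J}J_i(z)+\lambda^\top G_i(z,\psi)\Big)=L_0(z)+\psi^\top L_1(z).
$$

Here $L_0$ is convex and $L_1$ is affine. Since $|L|\le1$, we have $\|L_1\|_1\le1$. Let $\varphi(z):=(\xi(z),L_1(z))\in\mathbb R^r$ and $\zeta:=\gamma/(48\kappa)$.

Divide $[-4,4]^r$ into $\lceil2\sqrt{r/\zeta}\rceil^r$ equal cubes, so that every point is within $2\sqrt\zeta$ of a center. For each center $w$, the menu contains a plan

$$
z^w\in\operatorname*{argmin}_{z\in\mathcal Z_i}\ L_0(z)+\tfrac12\|\varphi(z)-w\|^2.\tag{4}
$$

For each vertex of $[-2,2]^{r_1}$, it also contains a plan with $\xi(z)$ equal to that vertex. All choices follow a fixed public rule. The menu $z^1,\dots,z^{D_0}$ thus depends only on $\lambda$ and public data, and its size satisfies

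$$D_0=2^{r_1}+\lceil2\sqrt{r/\zeta}\rceil^r=O_{r,\kappa}(\gamma^{-r/2}).$$

**Lemma 1.** Let $(\xi,\psi)\in[-1,1]^r$, and let $z^*\in\mathcal Z_i$ have $\xi(z^*)=\xi$. Then the linear program

$$
\min_\alpha\sum_j\alpha_jL(z^j,\psi)\quad\text{s.t.}\quad\alpha\ge0,\quad\sum_j\alpha_j=1,\quad\sum_j\alpha_j\xi(z^j)=\xi\tag{5}
$$

has value at most $L(z^*,\psi)+\zeta$.

*Proof.* The vertex plans make (5) feasible. By linear programming duality, it suffices to find, for each $\nu\in\mathbb R^{r_1}$, a menu plan $z$ with

$$L(z,\psi)-\nu^\top(\xi(z)-\xi)\le L(z^*,\psi)+\zeta.$$

If $\|\nu\|_1\ge2$, take a vertex plan with $\nu^\top\xi(z)=2\|\nu\|_1$. The left side is then at most $1-\|\nu\|_1\le-1$, which suffices.

Otherwise put $y=(\nu,-\psi)$, and let $\hat z$ minimize $f:=L_0-y^\top\varphi$ over $\mathcal Z_i$. The point $\hat w=y+\varphi(\hat z)$ lies in $[-4,4]^r$. Take a center $w$ within $2\sqrt\zeta$ of it, and put $e=\varphi(z^w)-\varphi(\hat z)$. Optimality in (4) gives $L_0(z^w)-L_0(\hat z)\le(w-\varphi(z^w))^\top e$. Hence

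$$f(z^w)-f(\hat z)\le(w-\hat w-e)^\top e\le\tfrac14\|w-\hat w\|^2\le\zeta.$$

Since $f(\hat z)\le f(z^*)$, the plan $z^w$ has the required property. ∎

For $z=\sum_j\alpha_jz^j$, we next factor $G_i(z,\psi)=Hv$ with $H$ public and $\|v\|\le1$.

- If $d+1\le D_0$, take $H=2\kappa\sqrt{d+1}\,I$.
- Otherwise write $G_i(z,\psi)=\sum_{m=0}^{r_2}\psi^{(m)}G_i^m(z)$, where $\psi^{(0)}=1$ and $\psi^{(1)},\dots,\psi^{(r_2)}$ are the entries of $\psi$. Then $\sum_m|G_i^m|\le2\kappa$ entrywise. Let $H$ have the columns $\sqrt{r+1}\,G_i^m(z^j)$, and let $v$ have the entries $\alpha_j\psi^{(m)}/\sqrt{r+1}$.

In both cases, each row of $H$ has squared norm at most $4\kappa^2(r+1)\min\{D_0,d+1\}$. Define

$$
W:=\frac{32\kappa^2(r+1)\min\{D_0,d+1\}}{\epsilon^2},\qquad\ell:=\ln\frac{4(d+1)}\beta,\qquad\eta:=\sqrt{\frac{\ell}{MW}}.
$$

> **Algorithm 1: Menu-based private DMPC**
>
> Draw a uniformly random public ordering $i_1,\dots,i_M$, and set $S^0=0\in\mathbb R^{d+1}$. For $k=1,\dots,M$, subsystem $i=i_k$ does the following.
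>
> 1. Form the probability vector $\lambda^k$ with $\lambda_l^k\propto\exp(\eta S_l^{k-1})$, and build the menu for $\lambda^k$.
> 2. Solve (5) for $\theta_i$. Set $z_i=\sum_j\alpha_jz^j$ and factor $G_i(z_i,\psi_i)=Hv$.
> 3. Draw a standard Gaussian vector $n$. Then draw a sign $\varsigma\in\{\pm1\}$ with mean $\tanh(\epsilon/2)\,\|v\|\operatorname{sgn}(n^\top v)$.
> 4. Relay $S^k=S^{k-1}+\sqrt{\pi/2}\,\coth(\epsilon/2)\,\varsigma Hn$ to the next subsystem.
>
> Each subsystem then applies the $N$ inputs of $z_i$, followed by $u_i=K_ix_i$.

The last line is the shift update of [1, Algorithm 4], used at every step. No message is sent after time zero, and any connected network can relay the $S^k$.

### B. Accuracy Analysis

For a tuple of plans $z=(z_i)$, write

$$\mathcal J(z):=\frac1{M\bar J}\sum_iJ_i(z_i)\in[0,1],\qquad\mathcal V(z):=\max_l\frac1M\sum_iG_{i,l}(z_i,\psi_i)\ge0.$$

**Lemma 2.** Let $z^*$ solve $\mathcal P_{\gamma/2}(\theta)$. With probability at least $1-\beta$, the output $z$ of Algorithm 1 satisfies

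$$
\mathcal V(z)+\frac\sigma4\big(\mathcal J(z)-\mathcal J(z^*)\big)\le\frac\gamma{16}+9\sqrt{\frac{W\ell}M}.\tag{6}
$$

*Proof.* Put $G^k=G_{i_k}(z_{i_k},\psi_{i_k})$, $\hat G^k=S^k-S^{k-1}$, and $\Omega=\sqrt{MW\ell}$. Note that $W\ge128\kappa^2$. Let $\mathbb E_k$ condition on $i_1,\dots,i_k$ and $S^1,\dots,S^{k-1}$.

Since $\|v\|\,\mathbb E[\operatorname{sgn}(n^\top v)n]=\sqrt{2/\pi}\,v$, we have $\mathbb E_k\hat G^k=G^k$. Since $\coth(\epsilon/2)\le2.2/\epsilon$, the variable $|\hat G_l^k|$ is conditionally the modulus of a centered Gaussian with variance at most $W$. Symmetrization and the convexity of $\cosh$ give

$$
\mathbb E_ke^{t(\hat G_l^k-G_l^k)}\le\mathbb E_k\cosh(2t\hat G_l^k)\le e^{2t^2W}\qquad(t\in\mathbb R).\tag{7}
$$

Let $\Phi_k=\sum_le^{\eta S_l^k}$. By (7) and Hoeffding's lemma,

$$\mathbb E_k\Phi_k\le\Phi_{k-1}e^{2\eta^2W}\sum_l\lambda_l^ke^{\eta G_l^k}\le\Phi_{k-1}\exp\big(\eta\lambda^{k\top}G^k+3\eta^2W\big).$$

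Markov's inequality then gives $\max_lS_l^M\le\sum_k\lambda^{k\top}G^k+4\Omega$, except with probability $\beta/4$. Next, (7) with $t=-\eta$ and a union bound give $\sum_kG_l^k\le S_l^M+3\Omega$ for all $l$, except with probability $\beta/4$. Together,

$$
M\mathcal V(z)\le\sum_k\lambda^{k\top}G^k+7\Omega.\tag{8}
$$

Put $G_i^*=G_i(z_i^*,\psi_i)$, so that $\sum_iG_i^*\le0$. Lemma 1 and the convexity of $L$ yield

$$
\sum_k\lambda^{k\top}G^k+\frac{M\sigma}4\big(\mathcal J(z)-\mathcal J(z^*)\big)\le\sum_k\lambda^{k\top}G_{i_k}^*+\frac{M\gamma}{16}.\tag{9}
$$

Let $\bar G^k$ be the average of $G_i^*$ over the $n_k=M-k+1$ subsystems $i_k,\dots,i_M$. Given the first $k-1$ steps, $i_k$ is uniform among these. By Azuma's inequality, $\sum_k\lambda^{k\top}(G_{i_k}^*-\bar G^k)\le\sqrt{8\kappa^2M\ell}\le\Omega$, except with probability $\beta/4$.

Finally, put $Y_k=\max_l\bar G_l^k$. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [17, Theorem 4]. Hence $\mathbb Ee^{t\sqrt{n_k}Y_k}\le(d+1)e^{2\kappa^2t^2}$ for $t\ge0$. Let $T=\sum_kn_k^{-1/2}\le2\sqrt M$. Jensen's inequality with the weights $n_k^{-1/2}/T$ gives the same bound for $\mathbb E\exp(t\sum_kY_k/T)$. So $\sum_kY_k\le T\sqrt{8\kappa^2\ell}\le\Omega$, except with probability $\beta/4$.

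The last two estimates give $\sum_k\lambda^{k\top}G_{i_k}^*\le2\Omega$. Combining this with (8) and (9) proves (6). ∎

### C. Privacy, Feasibility, and Stability

**Theorem 1.** Under Assumptions 1 and 2, there is a constant $C=C(r,\kappa)$ such that:

1. Algorithm 1 is $\epsilon$-DP over the entire closed loop.
2. The local constraints always hold, and $x_i(t)\to0$ for every $i$.
3. If $\sigma g\ge C\,\Gamma(\beta/d)$, then Algorithm 1 is $(\sigma,g,\beta)$-accurate.

*Proof.* 1) The messages are a public function of the ordering and the pairs $(n,\varsigma)$. Given the ordering and the earlier pairs, $\theta_i$ affects only the law of the sign drawn by subsystem $i$. Each value of that sign has probability between $\frac12(1-\tanh\frac\epsilon2)$ and $\frac12(1+\tanh\frac\epsilon2)$. The ratio of these bounds is $e^\epsilon$.

2) By convexity, $z_i$ is a plan with $\xi(z_i)=\xi_i$. For $t\ge N$, Assumption 1 gives both (2) and (3), and the LQR gain is stabilizing. By the Riccati equation, the infinite-horizon cost of subsystem $i$ equals $J_i(z_i)$.

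3) Let $\Lambda'=\ln(d/\beta)/(M\epsilon^2)$, and take $C>1$. Since $\gamma<1$, the hypothesis implies $\min\{d,\gamma^{-r/2}\}\Lambda'\le\gamma^2/C^2$. Also $\ell\le4\ln(d/\beta)$. For $C$ large, the right side of (6) is therefore at most $\gamma/8$.

Let $z^\sigma$ be feasible for $\mathcal P_\sigma(\theta)$, assume (6), and write $\mathcal V=\mathcal V(z)$. The tuple $z^\sigma$ has slack at least $\sigma/2$ in $\mathcal P_{\gamma/2}$. Mixing it into $z$ with weight $\mathcal V/(\mathcal V+\sigma/2)$ thus gives a feasible point of $\mathcal P_{\gamma/2}$. Hence $\mathcal J(z^*)\le\mathcal J(z)+2\mathcal V/\sigma$, and (6) gives $\mathcal V\le\gamma/4$. So (3) holds for $t<N$.

Since $\mathcal V\ge0$, (6) also gives $\mathcal J(z)\le\mathcal J(z^*)+g/2$. Mixing $z^\sigma$ with weight $g/2$ into a solution of $\mathcal P_0$ gives another feasible point of $\mathcal P_{\gamma/2}$. Hence $\mathcal J(z^*)\le J^*(\theta)/(M\bar J)+g/2$, and the cost bound follows. ∎

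## IV. Lower Bound for All Private Controllers

The hard network forces each subsystem to stay close to one particular plan among about $\gamma^{-r/2}$. These plans produce orthogonal load patterns over the horizon. A small population bias toward one pattern must be compensated, but private messages cannot reliably detect it.

### A. Construction of the Network

Fix $p\ge2$, a small $\gamma>0$, and $\sigma,g$ with $\sigma g\le\gamma$. Put $\rho=10^{-3}$ and $q(\cdot)=\|\cdot\|^2/(4r)$. Let $D$ be the largest power of two with

$$
D\le2N\lfloor p/2\rfloor\qquad\text{and}\qquad\Delta:=\frac{\rho^2D^{-2/r}}{4r}\ge5\cdot10^4\gamma.\tag{10}
$$

For $\gamma$ small in terms of $r$, we have $D\ge2$ and, for some $c_r>0$,

$$
c_r\min\{d,\gamma^{-r/2}\}\le D\le\min\{d,\gamma^{-r/2}\}.\tag{11}
$$

*Types.* Choose $D$ *types* $\vartheta^j=(\xi^j,\psi^j)$, $j\in\mathbb Z_1^D$, from a grid in $[0,\rho]^r$ of spacing at least $\rho D^{-1/r}$. If $r_1\ge1$, let further indices $j>D$ enumerate the auxiliary points $\vartheta^j\in\{\pm2\}^{r_1}\times\{0\}$. Then $q(\vartheta^j-\vartheta^{j'})\ge\Delta$ for $j\ne j'$. Put $b(\xi,\psi)=q(\xi)-q(\psi)$, and let $b_0$ be its mean over the types. On the types, $|b|\le\rho^2/4$.

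*Patterns.* Let $s_1,\dots,s_{D/2}$ be distinct nonconstant rows of the Sylvester–Hadamard matrix of order $D$. They are orthogonal, mean-zero, $\pm1$-valued functions on the types. Set $s_k=0$ on the auxiliary points. Assign to each $k$ a time $t_k\in\mathbb Z_0^{N-1}$ and two rows $l_k^+,l_k^-$ of (3), using no time–row pair twice.

*Dynamics.* All subsystems have the same public data. The state is $x=(x',x'')$ and the input is $u=(a,a',v,w,o)$, where $x',x'',a,a'\in\mathbb R^{r_1+2}$, $v\in\mathbb R^{r_2}$, and $w,o\in\mathbb R^p$. Let $\omega_0,\dots,\omega_{N-1}$ be distinct unit vectors in $\mathbb R^2$, which act as a clock. Set

$$
x'(t+1)=a'(t),\qquad x''(t+1)=x'(t)-a(t),\qquad x'(0)=(\xi,\omega_0),\qquad x''(0)=0.
$$

The load is $w-\frac{\psi^\top v}{2r}\mathbf 1_p$. The input matrix is onto, so the system is controllable.

*Constraints and cost.* A *time-$t$ mode* is an input specified by an index $j$ and by numbers $c_k\in[-\frac14,\frac14]$ and $h_k\in[0,1]$ for each $k$ with $t_k=t$. It has $a=(\xi^j,\omega_t)$ and $v=\psi^j$. It has $a'=(\xi^j,\omega_{t+1})$ if $t<N-1$, and $a'=0$ if $t=N-1$. For each $k$ with $t_k=t$,

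$$
w_{l_k^\pm}=1-\gamma-b_0+q(\vartheta^j)-\sigma h_k\pm\big(s_k(\vartheta^j)+c_k\big),\qquad o_{l_k^+}=1+h_k.
$$

The other entries of $w$ and $o$ are zero. Thus $c_k$ moves load between two rows for free, while $h_k$ sheds load at a cost.

Let $\mathcal U^0$ be the convex hull of the origin and all modes. For a small $\nu>0$, take

$$
\mathcal U=\mathcal U^0+[-\nu,\nu]^{\dim u},\qquad\mathcal X=[-3,3]^{r_1+2}\times[-\nu,\nu]^{r_1+2},\qquad\mathcal X^f=\{0\},
$$

with stage cost $\|o\|^2+\nu(\|x\|^2+\|u\|^2)$.

*Ideal trajectories.* Call an $N$-step trajectory *admissible* if $x(0),\dots,x(N)\in\mathcal X$ and its inputs lie in $\mathcal U$. Call it *ideal* if this holds with $\nu=0$. On an ideal trajectory, $a(t)=x'(t)$. Each $\omega_t$ is an extreme point of the unit disc. By induction, $x'(t)=(\xi,\omega_t)$ for $t<N$, and $u(t)$ is a mixture of time-$t$ modes whose weights $\alpha_j$ satisfy $\sum_j\alpha_j\xi^j=\xi$.

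Expanding the square shows that, for a subsystem of type $\vartheta$, the loads at time $t_k$ in rows $l_k^\pm$ are

$$
1-\gamma+b(\vartheta)-b_0+e_k-\sigma h_k\pm y_k,\tag{12}
$$

where

$$e_k=\sum_j\alpha_jq(\vartheta^j-\vartheta),\qquad y_k=\sum_j\alpha_js_k(\vartheta^j)+c_k,$$

and $c_k,h_k$ now denote mixture averages. The trajectory and the type determine $e_k,y_k,h_k$. The total weight on points other than $\vartheta$ is at most $e_k/\Delta$, so

$$
0\le e_k\le\tfrac94,\qquad|y_k|\le\tfrac54,\qquad|y_k-s_k(\vartheta)|\le\tfrac14+2e_k/\Delta.\tag{13}
$$

As $\nu\downarrow0$, the compact sets of admissible trajectories decrease to those of ideal trajectories. We can therefore fix $\nu>0$ so small that:

- every plan costs at most $\bar J:=5D/2$, since ideal trajectories have $\sum_t\|o\|^2\le2D$;
- the $\nu$-term contributes at most $gD/2$ to the cost of any plan;
- projecting an admissible trajectory of any type onto the ideal trajectories with the same initial state changes each load entry by at most $\gamma$, and changes $\sum_t\|o\|^2$ by at most $gD/2$;
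- all load entries on $\mathcal X\times\mathcal U$ lie in $[-4,4]$.

Mixtures of modes give a plan for every $\xi\in[-2,2]^{r_1}$. Hence Assumptions 1 and 2 hold with $\kappa=4$.

### B. Consequences of Accuracy and Privacy

Put $\tau=8000\gamma$, and assume $\tau\le\frac18$. Under $\mathbb P_0$, the $\theta_i$ are independent uniform types. Under $\mathbb P_k$, $k\in\mathbb Z_1^{D/2}$, they are independent with density $1+\tau s_k$ relative to the uniform law.

Given a controller, project the first $N$ steps of subsystem $i$ onto its convex set of ideal trajectories. This defines $e_{ik},y_{ik},h_{ik}$ as functions of $\theta_i$, its seed, and $Z$. They always satisfy (13). A bar denotes the average over $i$.

**Lemma 3.** Let $\mathcal S$ be the event

$$
\bar e_k+|\bar y_k|\le\sigma\bar h_k+3\gamma\ \ \text{for all }k,\qquad\frac2D\sum_k\sigma\bar h_k\le4\gamma.
$$

For a $(\sigma,g,\beta)$-accurate controller, $\mathcal S$ fails under each of $\mathbb P_0,\dots,\mathbb P_{D/2}$ with probability at most

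$$\beta':=\beta+2e^{-2M\gamma^2/\rho^4}+De^{-M/128}.$$

*Proof.* Call $\theta$ *typical* if $|\frac1M\sum_ib(\theta_i)-b_0|\le\gamma$ and $|\frac1M\sum_is_k(\theta_i)|\le\frac14$ for all $k$. Under each law, $|\mathbb Eb-b_0|\le\tau\rho^2/4\le\gamma/2$ and $|\mathbb Es_k|\le\frac18$. By Hoeffding's inequality, $\theta$ is atypical with probability at most $\beta'-\beta$.

For typical $\theta$, let every subsystem use the modes of its own type with $c_k=-\frac1M\sum_is_k(\theta_i)$. Unassigned time–row pairs carry load at most $\rho$. By (12), the choice $h_k\equiv1$ is feasible for $\mathcal P_\sigma$. The choice $h_k\equiv0$ is feasible for $\mathcal P_0$, which gives $J^*(\theta)\le\frac{MD}2(1+g)$.

So, except with probability $\beta$, the controller satisfies all constraints at a cost of at most $\frac{MD}2(1+6g)$. The projected average loads are then at most $1+\gamma$, and (12) gives the first part of $\mathcal S$. The cost is also at least $\sum_{i,k}(1+2h_{ik})-gMD/2$. Thus $\frac2D\sum_k\bar h_k\le\frac72g$, which gives the second part. ∎

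Write $m_{ik}:=\mathbb E_0[s_k(\theta_i)\mid Z]$, and let $\mathbb P_k^Z$ be the law of $Z$ under $\mathbb P_k$.

**Lemma 4.** For an $(\epsilon,\delta)$-DP controller with $\delta\le\epsilon^2/(16d)$:

1. Given $Z$, the parameter–seed pairs of the subsystems are independent under each of $\mathbb P_0,\dots,\mathbb P_{D/2}$. For $k\ge1$, the conditional law of the $i$th pair under $\mathbb P_k$ has density $(1+\tau s_k(\theta_i))/(1+\tau m_{ik})$ relative to its conditional law under $\mathbb P_0$.
2. $\mathbb E_0m_{ik}^2\le\frac12$.
3. $\frac2D\sum_k\mathrm{KL}(\mathbb P_0^Z\|\mathbb P_k^Z)\le V:=14M\tau^2\epsilon^2/D$.

*Proof.* 1) Under $\mathbb P_0$ the pairs are initially independent. Given the earlier messages, each message is a function of one pair, so conditioning on it preserves independence. Martingale convergence extends this to infinite $Z$. Since $d\mathbb P_k/d\mathbb P_0=\prod_i(1+\tau s_k(\theta_i))$, Bayes' rule gives the claim, together with

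$$
\frac{d\mathbb P_k^Z}{d\mathbb P_0^Z}=\prod_i(1+\tau m_{ik}).\tag{14}
$$

2) Fix $i$, and let $\mu_j$ be the law of $Z$ under $\mathbb P_0$ given $\theta_i=\vartheta^j$. Any two mixtures of the $\mu_j$ satisfy the DP inequality. Let $\mu_\pm$ be the laws given $s_k(\theta_i)=\pm1$. Their total variation distance is $t=\mathbb E_0|m_{ik}|$. Adding the DP inequalities for an event attaining $t$ and for its complement gives $1+t\le e^\epsilon(1-t)+2\delta$. As $\epsilon\le1$ and $\delta\le\frac1{32}$, we get $t<\frac12$. Finally, $m_{ik}^2\le|m_{ik}|$.

3) Let $f_j=d\mu_j/d\mathbb P_0^Z\in[0,D]$. Then $m_{ik}=\frac1D\sum_{j\le D}s_k(\vartheta^j)(f_j-1)$, and Bessel's inequality gives $\sum_km_{ik}^2\le\frac1D\sum_{j\le D}(f_j-1)^2$.

Let $f_j'\le D$ be the distance from $f_j$ to $[e^{-\epsilon},e^\epsilon]$. Applying DP to $\{f_j>e^\epsilon\}$ and to $\{f_j<e^{-\epsilon}\}$ gives $\mathbb E_0f_j'\le2\delta$. Hence

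$$\mathbb E_0(f_j-1)^2\le2(e^\epsilon-1)^2+4D\delta\le7\epsilon^2.$$

Now use (14), $\mathbb E_0m_{ik}=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$. They give $\mathrm{KL}(\mathbb P_0^Z\|\mathbb P_k^Z)\le\tau^2\sum_i\mathbb E_0m_{ik}^2$. Averaging over $k$ completes the proof. ∎

### C. Optimality of the Rate

**Theorem 2.** For each $r\ge1$ there is $c=c(r)>0$ with the following property. Let $r_1+r_2=r$, $N\ge1$, $p\ge2$, $\epsilon\le1$, $\delta\le\epsilon^2/(16Np)$, $\beta\le10^{-3}$, and $\sqrt M\,\Gamma(\beta)\ge4/c$. If

$$\sigma g\le c\,\Gamma(\beta),$$

then there is a network on which no $(\epsilon,\delta)$-DP controller is $(\sigma,g,\beta)$-accurate. Its $M$ subsystems have identical public data and state dimension $2r_1+4$, and they satisfy Assumptions 1 and 2 with $\kappa=4$.

*Proof.* Use the network above with $\gamma=c\,\Gamma(\beta)$, so that $\gamma\le c$ and $M\gamma^2\ge16$. Suppose that such a controller exists.

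*Step 1: the constants.* By (1) and (11), $\gamma^2/D\le c^2\Lambda/c_r$. For $c$ small, we therefore have

$$8V\le\tfrac1{10}\ln(1/\beta)\qquad\text{and}\qquad8V\le4\cdot10^9M\gamma^2\le M/256.$$

Using also $D\le\gamma^{-r/2}$ and $M\ge16/\gamma^2$, and decreasing $c$ if needed, we obtain

$$
\beta'e^{8V}\le\beta^{9/10}+2e^{-16}+\gamma^{-r/2}e^{-1/(16\gamma^2)}\le\tfrac1{100}.\tag{15}
$$

*Step 2: the hidden pattern.* Define

$$\mathcal E_k=\{\sigma\bar h_k\le400\gamma,\ \ \bar e_k+|\bar y_k|\le403\gamma\}.$$

On $\mathcal S$, this event holds for at least 99% of the indices $k$. By Lemma 3 and (15), the average of $\mathbb P_0(\mathcal E_k^c)$ over $k$ is at most $0.02$. Together with Lemma 4, this gives one $k$ with

$$\mathbb P_0(\mathcal E_k^c)\le0.04\qquad\text{and}\qquad\mathrm{KL}(\mathbb P_0^Z\|\mathbb P_k^Z)\le2V.$$

Fix this $k$, and drop it from the subscripts of $e,y,h,m,s$. Let $\mathcal T$ be the set of transcripts with $\mathbb P_0(\mathcal E_k\mid Z)\ge\frac12$ and $\frac1M\sum_im_i^2\le\frac34$. By Markov's inequality,

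$$\mathbb P_0^Z(\mathcal T)\ge1-0.08-\tfrac23\ge\tfrac14.$$

*Step 3: transcripts in $\mathcal T$ fail under $\mathbb P_k$.* Fix $Z\in\mathcal T$. By Lemma 4 and (13), each of $\bar e,\bar y,\sigma\bar h$ has conditional variance at most $2/M\le\gamma^2/8$, under both $\mathbb P_0$ and $\mathbb P_k$. Under $\mathbb P_0$, all three are therefore within $\gamma$ of their conditional means with probability at least $\frac58$. This event must meet $\mathcal E_k$, so

$$
\mathbb E_0[\bar e\mid Z]+\big|\mathbb E_0[\bar y\mid Z]\big|\le405\gamma,\qquad\mathbb E_0[\sigma\bar h\mid Z]\le401\gamma.\tag{16}
$$

The variable $s(\theta_i)-m_i$ has modulus at most 2. Under $\mathbb P_0$, its conditional second moment and conditional mean modulus both equal $1-m_i^2$. The last bound in (13) then gives

$$\operatorname{Cov}_0\big(y_i,s(\theta_i)\mid Z\big)\ge\tfrac34(1-m_i^2)-\tfrac4\Delta\mathbb E_0[e_i\mid Z].$$

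By Lemma 4 and $\tau\le\frac18$,

$$
\mathbb E_k[y_i\mid Z]-\mathbb E_0[y_i\mid Z]=\frac{\tau\operatorname{Cov}_0(y_i,s(\theta_i)\mid Z)}{1+\tau m_i}\ge\tau\Big(\tfrac23(1-m_i^2)-\tfrac5\Delta\mathbb E_0[e_i\mid Z]\Big).
$$

Average over $i$ and use (10) and (16). The conditional mean of $\bar y$ increases by at least $\tau(\frac16-0.0405)\ge\tau/8=1000\gamma$. The densities in Lemma 4 are at most $\frac97$, so $\mathbb E_k[\sigma\bar h\mid Z]\le516\gamma$. Consequently,

$$\mathbb E_k[\bar y-\sigma\bar h\mid Z]\ge(1000-405-516)\gamma=79\gamma.$$

The event $\mathcal S$ requires $\bar y-\sigma\bar h\le3\gamma$. Chebyshev's inequality thus gives $\mathbb P_k(\mathcal S\mid Z)\le\frac14$ for $Z\in\mathcal T$. By Lemma 3, $\mathbb P_k^Z(\mathcal T)\le2\beta'$.

*Step 4: the contradiction.* Data processing for the indicator of $\mathcal T$ gives

$$2V\ge\mathrm{KL}(\mathbb P_0^Z\|\mathbb P_k^Z)\ge\tfrac14\ln\frac1{2\beta'}-\ln2.$$

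This means $\beta'e^{8V}\ge\frac1{32}$, which contradicts (15). ∎

**Corollary 1.** Fix $r\ge1$ and $\kappa\ge4$. Let $p\ge2$, $\epsilon\le1$, $\beta\le10^{-3}$, $\Lambda\le1$, $M\ge M_0(r)$, and

$$\Lambda^{-r/(r+4)}\le Np\le1/\beta.$$

If $\sigma g\ge2C\Lambda^{2/(r+4)}$, every network satisfying Assumptions 1 and 2 has an $\epsilon$-DP, $(\sigma,g,\beta)$-accurate controller. If $\sigma g\le c\Lambda^{2/(r+4)}$, some such network has none.

*Proof.* In this range, $\Gamma(\beta)=\Lambda^{2/(r+4)}$ and $\Gamma(\beta/d)\le2\Gamma(\beta)$. Since $\Lambda\ge1/M$, we also have $\sqrt M\,\Gamma(\beta)\ge M^{1/10}$. Apply Theorems 1 and 2. ∎

For example, take $r=1$, $p=2$, $\epsilon=1$, and $\beta=1/M$. For large $M$, the threshold is of order $(\ln M/M)^{2/5}$ for every horizon between $M^{1/5}$ and $M/2$. At the upper end of this range, a $\sqrt{Np/M}$ guarantee does not tend to zero at all.

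**Remark 2.** For $g=1$, the proof of Theorem 2 does not need the cost requirement, because $\sigma\bar h_k\le\gamma$ holds automatically. The lower bound then concerns constraint satisfaction alone. Letting $\beta\to0$ shows that almost sure constraint satisfaction requires a worst-case tightening of at least $c(r)$ for all large $M$.

**Remark 3.** The proof uses privacy only among parameters in $[0,\rho]^r$. Any smaller fixed $\rho$ works, with $c$ depending on $\rho$. Restricting adjacency to a fixed small radius therefore does not change the exponent.

## V. Conclusion

For disturbance-free DMPC with $r$ private numbers per subsystem, and in the long-horizon range of Corollary 1, the optimal worst-case product of tightening and suboptimality is of order $(\ln(1/\beta)/(M\epsilon^2))^{2/(r+4)}$. One pass over price-dependent menus attains it, and no amount of interaction improves it.

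The constants are not optimized, the menu size is exponential in $r$, and the hard input polytope depends on the problem parameters. For $Np>1/\beta$, a gap remains between $\ln(1/\beta)$ and $\ln(Np/\beta)$. The lower bound for $p=1$ and the effect of persistent disturbances are not treated here.
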